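\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\cout}{c^{\mathrm{out}}}

\title{The Price of a Deadline in Clustering with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study clustering with bandit feedback when the number of pulls is fixed in advance. There are $M$ Gaussian arms in $K$ unknown clusters, each with at least $n$ arms, and the agent may misclassify $s<n$ arms. Let $H=\sum_m 2/\Delta_m^2$, where $\Delta_m$ is the distance from the mean of arm $m$ to the nearest other center. We give a polynomial-time algorithm that knows neither the centers nor $H$ and, on every instance, reaches a vanishing error probability $\delta$ with a budget of
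\[
(1+o(1))\Big(\frac1{s+1}+\frac{2K}{n}\Big)H\log\frac1\delta ,
\]
where $o(1)$ tends to zero as $K+n/(s+1)$ grows. For all $M\ge 2Kn$ and in every dimension, no algorithm achieves a smaller factor. For exact recovery of large clusters, $H$ is asymptotically the fixed-confidence complexity found by Yang, Zhong and Tan. A deadline therefore multiplies the cost of clustering by $1+2K/n$, and it is free exactly when $K/n\to0$. The sharp constant comes from a variance inequality that bounds the number of arms that noise can hide in the wrong clusters. We also obtain the optimal exponent for observations on a finite alphabet when $K(s+1)/n\to0$.
\end{abstract}

\noindent\textbf{Keywords:} clustering, multi-armed bandits, pure exploration, fixed budget, error exponents

\section{Introduction}

In clustering with bandit feedback, $M$ arms fall into $K$ unknown groups and the arms of a group share a mean vector. An agent samples one arm at a time and tries to recover the groups. \citet{yang2024} introduced this problem and solved its fixed-confidence version. An error probability $\delta\to0$ costs $D^*\log(1/\delta)$ pulls in expectation, where $D^*$ depends on the instance, and an efficient algorithm attains this cost.

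That guarantee lets the agent sample for as long as the data require. An agent who holds $T$ test kits or $T$ survey slots cannot do so. Can such an agent still reach an error probability of about $e^{-T/D^*}$ without knowing the instance? If not, how much larger must the budget be? For best-arm identification the answer to the first question is negative, and the loss grows with the number of arms \citep{carpentier2016,degenne2023,goldberger2026}. We answer both questions for clustering, with the sharp constant. We also allow a prescribed number of misclassified arms, a relaxation that \citet{yang2024} raise as an open direction.

\paragraph{A Motivating Example.}
Suppose that the data show $K-2$ well-separated groups and two groups that nearly coincide. A fixed-confidence agent spends almost all its pulls on the close pair. If the pair is one cluster split by noise, further sampling reveals this and the agent looks elsewhere. A fixed-budget agent has no time left to look elsewhere. There are exactly $K$ clusters, so a false pair means that one of the other groups consists of two clusters, at a distance that may be much larger. The agent must guard against all $K-2$ of these possibilities in advance. We show that each costs a fraction $2/n$ of the fixed-confidence budget, where $n$ is the smallest allowed cluster size, and that to first order a deadline costs nothing else.

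\paragraph{Main Contributions.}
\begin{enumerate}[label=(\roman*)]
\item In Section~\ref{sec:setup} we define the price of a deadline and state our main result, Theorem~\ref{thm:main}. With $s$ errors allowed, the price is $(1+o(1))(\frac1{s+1}+\frac{2K}n)$, uniformly in the number of arms and the dimension.
\item In Section~\ref{sec:lower} we prove two lower bounds. The term $1/(s+1)$ is necessary near every instance with large clusters. An algorithm that must perform well on all instances also pays $2(K-2)/n$.
\item In Section~\ref{sec:algo} we give a polynomial-time algorithm that matches these bounds, with an explicit finite-budget guarantee. This is the main technical contribution. The algorithm locates all $K$ centers, whose distances may span arbitrarily many unknown scales, using to first order only the pulls that the lower bound allots to this task.
\item In Section~\ref{sec:finite} we treat observations on a finite alphabet. When $K(s+1)/n\to0$, a deadline is again free, although the KL-divergence is no longer symmetric.
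\end{enumerate}

\section{Literature Review}

\paragraph{Clustering with Bandit Feedback.}
After \citet{yang2024}, \citet{thuot2025} found the non-asymptotic minimax sample complexity up to constants for balanced clusters, in terms of the smallest gap. Their algorithm first locates the centers and then classifies the arms, and ours keeps this order. \citet{yavas2025} treat finite alphabets, \citet{thuot2026} treat nonparametric distributions, and \citet{chandran2026} study computationally efficient sampling rules. These works concern the fixed-confidence setting. We know of no earlier fixed-budget result for this model with a sharp instance-dependent exponent.

\paragraph{Fixed-Budget Pure Exploration.}
\citet{qin2022} asked whether one fixed-budget algorithm can be optimal on all instances. For best-arm identification it cannot \citep{degenne2023,goldberger2026}, apart from special cases such as two Gaussian arms, where the best allocation does not depend on the means \citep{kaufmann2016}. Our criterion is the minimax ratio of \citet{komiyama2022}, called the difficulty ratio by \citet{degenne2023}. \citet{komiyama2022} characterize it for best-arm identification by an implicit optimization problem and an intractable algorithm. \citet{balagopalan2026} convert fixed-confidence algorithms into fixed-budget ones. Their error bound has the form $\exp(-\Theta(T/\log T))$, so it does not give a positive exponent.

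\paragraph{Techniques.}
Our lower bounds use the change of measure of \citet{komiyama2022} and \citet{degenne2023}, with an alternative that depends on the output, as in \citet{degenne2019}. Hard instances with widely separated scales also appear in \citet{goldberger2026}. The last stage of our algorithm pulls the least certain arm, and its analysis examines the last pull of each arm. Both ideas come from thresholding bandits \citep{locatelli2016,ouhamma2021}, where the decision boundary is known. The oracle inequality for approximate $K$-means is standard \citep[see, e.g.,][]{lei2015}. The new parts are the three stages that locate the centers and the inequality of Lemma~\ref{lem:variance}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\paragraph{The Model.}
Fix $M$, $K\ge2$ and $d\ge1$. An \emph{instance} $\nu$ consists of labels $c\in[K]^M$ and distinct centers $\mu(1),\dots,\mu(K)\in\mathbb R^d$, such that each cluster $C(k)=\{m:c_m=k\}$ is nonempty. A pull of arm $m$ returns an independent Gaussian vector with mean $\mu_m:=\mu(c_m)$ and identity covariance. Let $\cI_n$ be the set of instances whose clusters all have at least $n$ arms. Nothing else is assumed about the centers. Define
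\[
\Delta(k)=\min_{j\ne k}\|\mu(k)-\mu(j)\|,\qquad \Delta_m=\Delta(c_m),\qquad h_m=\frac2{\Delta_m^2},\qquad H=H(\nu)=\sum_{m=1}^Mh_m .
\]
For $\nu\in\cI_n$ put $u=\sqrt{n/H}$. The definition of $H$ gives, for all $R>0$ and $k\in[K]$,
\begin{equation}\label{eq:count}
|\{m:\Delta_m\le R\}|\le\frac{HR^2}2,\qquad |\{j:\Delta(j)\le Ru\}|\le\frac{R^2}2,\qquad \Delta(k)^2\ge2u^2 .
\end{equation}

\paragraph{Clustering with a Fixed Budget.}
For each budget $T$, an algorithm makes $T$ adaptive pulls, possibly using randomization, and outputs $\cout\in[K]^M$. The number of misclassified arms is $\ell(\cout,c)=\min_\sigma\dH(\sigma(\cout),c)$, where $\dH$ is the Hamming distance and $\sigma$ ranges over the permutations of $[K]$. The function $\ell$ satisfies the triangle inequality. For an integer tolerance $s\ge0$, the \emph{error exponent} of the algorithm is
\[
\Gamma_s(\nu)=\liminf_{T\to\infty}-\frac1T\log{\Pr}_\nu\big(\ell(\cout,c)>s\big).
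\]

\begin{definition}
The \emph{price of a deadline} is
\[
\rho=\inf_{\text{algorithms}}\ \sup_{\nu\in\cI_n}\ \frac1{H(\nu)\,\Gamma_s(\nu)} ,
\]
where the algorithm may depend on $(M,K,d,n,s)$ but not on $\nu$.
\end{definition}

Thus $\rho$ is the best factor for which a budget of $\rho H(\nu)\log(1/\delta)$ suffices, as $\delta\to0$, on all instances at once. Throughout, we write
\[
\kappa=K+\frac n{2(s+1)},\qquad\text{so that}\qquad\frac{2\kappa}n=\frac1{s+1}+\frac{2K}n .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that for all $K\ge2$, $d\ge1$, $0\le s<n$ and $M\ge2Kn$,
\[
\frac1{s+1}+\frac{2(K-2)}n\ \le\ \rho\ \le\ \big(1+C_0\kappa^{-1/7}\big)\Big(\frac1{s+1}+\frac{2K}n\Big).
\]
The upper bound holds for all $M\ge Kn$ and is attained by a polynomial-time algorithm.
\end{theorem}

The lower bound equals $(1-2/\kappa)\,2\kappa/n$, so the two sides match as soon as either $K$ or $n/(s+1)$ is large. For exact recovery with no assumption on the cluster sizes ($n=1$, $s=0$), the price is $(2+o(1))K$. Tolerating $s$ errors divides the budget by about $s+1$ until $s$ reaches the order of $n/K$, and gains little after that.

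\paragraph{The Fixed-Confidence Benchmark.}
The characteristic time of a problem with several correct answers \citep{degenne2019} is here
\[
D^*_s(\nu)=\Big(\max_{\hat c:\,\ell(\hat c,c)\le s}\ \sup_{\lambda\in\mathcal P_M}\ \inf_{\nu':\,\ell(\hat c,c')>s}\KL_\lambda(\nu,\nu')\Big)^{-1},\qquad
\KL_\lambda(\nu,\nu')=\frac12\sum_{m=1}^M\lambda_m\|\mu_m-\mu'_m\|^2 ,
\]
where $\mathcal P_M$ is the probability simplex and primes refer to the instance $\nu'$. For $s=0$ this is the hardness parameter $D^*$ of \citet{yang2024}. It is close to $H/(s+1)$ when the clusters are large; the proof is in Appendix~\ref{app:bench}.

\begin{proposition}\label{prop:bench}
If $n\ge2s+2$ and $\nu\in\cI_n$, then $\displaystyle\frac H{s+1}\le D^*_s(\nu)\le\frac H{s+1}\Big(1-\frac{s+1}n\Big)^{-1}$.
\end{proposition}

Combining this with Theorem~\ref{thm:main} compares the two settings directly.

\begin{corollary}
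As $(s+1)/n\to0$, uniformly in $K$, $d$ and $M\ge2Kn$,
\[
\inf_{\text{algorithms}}\ \sup_{\nu\in\cI_n}\ \frac1{D^*_s(\nu)\,\Gamma_s(\nu)}=(1+o(1))\Big(1+\frac{2K(s+1)}n\Big).
\]
\end{corollary}

\section{Lower Bound}\label{sec:lower}

The two terms of the price come from two kinds of alternatives. The first kind keeps the centers. Let $\cN(\nu)$ be the set of instances obtained from $\nu$ by moving at most $s+1$ arms, each to a nearest other center. It contains $\nu$. For a set $G$ of arms, write $\lambda(G)=\sum_{m\in G}\lambda_m$ and $H_G=\sum_{m\in G}h_m$.

\begin{lemma}\label{lem:move}
Let $\nu\in\cI_{2s+2}$ and let $G$ be a nonempty union of clusters. For every $\lambda\in\mathcal P_M$ and every $\hat c$ with $\ell(\hat c,c)\le s$, there is $\nu'\in\cN(\nu)$, in which only arms of $G$ are moved, such that $\ell(\hat c,c')>s$ and $\KL_\lambda(\nu,\nu')\le(s+1)\lambda(G)/H_G$.
\end{lemma}

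\begin{theorem}\label{thm:local}
Let $n\ge2s+2$ and $\nu\in\cI_n$. Every algorithm has $\Gamma_s(\nu')\le(s+1)/H(\nu)$ for some $\nu'\in\cN(\nu)$.
\end{theorem}

All $\nu'\in\cN(\nu)$ satisfy $|H(\nu')/H(\nu)-1|\le(s+1)/n$, because $h_m\le H/n$. So even an algorithm that is told the centers cannot beat the exponent $(s+1)/H$ near any instance, to first order in $(s+1)/n$.

The second kind of alternative merges a close pair of clusters and splits another cluster in half. Such an alternative is much easier than the original instance. It must therefore be rejected with a much larger exponent, using pulls that are nearly useless for the original instance.

\begin{theorem}\label{thm:global}
If $0\le s<n$ and $M\ge2Kn$, then $\rho\ge\frac1{s+1}+\frac{2(K-2)}n$.
\end{theorem}

The proofs are in Appendix~\ref{app:lower}.

\begin{remark}
Sampling in the optimal fixed-confidence proportions is not enough. Let $s=0$ and $n\ge2$, and fix the numbers of pulls $N_m$ in advance, even with knowledge of $\nu$. Some arm has $N_m/h_m\le T/H$. Let $\nu'$ move this arm to a nearest other center. For any recommendation rule, the error probabilities under $\nu$ and $\nu'$ sum to at least $2\Phi(-\sqrt{N_m}\Delta_m/2)\ge2\Phi(-\sqrt{T/(2H)})$, where $\Phi$ is the standard normal distribution function. The exponent is then at most $1/(4H)$ somewhere in $\cN(\nu)$. The algorithm below gains a factor of $4$ over this when $K/n\to0$.
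\end{remark}

\section{Algorithm: Survey, Audit, Reinforce and Classify}\label{sec:algo}

Algorithm~\ref{alg}, which we call \textsc{SARC}, has four stages. Its basic unit is $b$, the number of pulls spent on checking one presumed cluster. The audit uses about $Kb$ pulls and the classification uses about $nb/(2(s+1))$, which correspond to the two terms of the price. The other two stages are of lower order. The propositions of this section are proved in Appendix~\ref{app:algo}.

\subsection{Weighted $K$-means and the Noise Energy}

Let $N_m$ and $\hat\mu_m$ be the current number of pulls and the current empirical mean of arm $m$. Samples are never discarded. The subroutine \textsc{Fit} returns points $f_1,\dots,f_M$ that take at most $K$ distinct values and minimize $\sum_mN_m\|\hat\mu_m-f_m\|^2$ up to an absolute factor $\alpha\ge1$. This is $K$-means on at most $T$ points counted with multiplicity, for which deterministic polynomial-time constant-factor approximations exist \citep{jain2001,kanungo2004}. Given $\eps\in(0,1/20]$ and $T>4M$, set
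\begin{equation}\label{eq:param}
A=(1+\sqrt\alpha)^2\ge4,\qquad L=\frac{702A^2}{\eps^6},\qquad b=\frac{T-4M}{(1+8\eps)\kappa+L},\qquad B=\frac{Ab}{\eps^2}.
\end{equation}

For the analysis, draw $T$ samples of each arm in advance and reveal them as the arm is pulled. Let $\hat\mu_{m,t}$ be the mean of the first $t$ samples of arm $m$. Define the \emph{noise energy}
\[
E_m=\max_{1\le t\le T}t\,\|\hat\mu_{m,t}-\mu_m\|^2,\qquad E=\sum_{m=1}^ME_m .
\]
At all times and for all arms,
\begin{equation}\label{eq:energy}
N_m\|\hat\mu_m-\mu_m\|^2\le E_m .
\end{equation}
We show by a deterministic argument that \textsc{SARC} succeeds whenever
\begin{equation}\label{eq:good}
E\le(1-5\eps)\,bu^2=(1-5\eps)\,\frac{bn}H .
\end{equation}
\emph{Propositions~\ref{prop:survey}, \ref{prop:audit}, \ref{prop:reinforce} and~\ref{prop:classify} assume $\nu\in\cI_n$ and~\eqref{eq:good}.} The algorithm does not know $H$, so it cannot compare a distance with a threshold. All its decisions are based on ranks.

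\begin{algorithm}[t]
\caption{Survey, Audit, Reinforce and Classify (\textsc{SARC})}\label{alg}
\textbf{Input:} $T$, $K$, $n$, $s$, $\eps$, and the parameters in~\eqref{eq:param}
\begin{algorithmic}[1]
\Statex \emph{Survey}
\State Pull each arm once. Then, $\lceil\eps Kb+16b\rceil$ times, pull an arm with the largest index $I_m$ in~\eqref{eq:index}.
\State Run \textsc{Fit}. Group the arms into at most $K$ \emph{cells} according to the value of $f_m$.
\Statex \emph{Audit}
\State Set $w_m=b/(\text{size of the cell of }m)$ and pull each arm $\lceil w_m\rceil$ times. Set $y_m=\hat\mu_m$.
\State Repeat $\lfloor70An/\eps^2\rfloor$ times, while possible: among the pairs of remaining arms that share a cell, remove one with the largest $w_m\|y_m-y_{m'}\|^2$.\label{line:pairs}
\State Remove entirely each cell that has lost more than a fraction $\eps$ of its arms. Let $W$ be the set of all removed arms. The remainders of the other cells are the \emph{cores}.
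\Statex \emph{Reinforce}
\State Pull each arm of $W$ a further $\lceil B/(\eps n)\rceil$ times.\label{line:W}
\State Select the $\lfloor561A/\eps^4\rfloor$ cores with the smallest radii $R_S$ in~\eqref{eq:radius}, or all cores if there are fewer. Pull each arm of each selected core $S$ a further $\lceil B/|S|\rceil$ times.
\State Run \textsc{Fit}, and call its values $z(1),\dots,z(K)$, repeating a value if necessary.
\Statex \emph{Classify}
\State In each remaining round, label every arm by its nearest $z(k)$ and pull an arm with the smallest margin $G_m$ in~\eqref{eq:margin}.
\end{algorithmic}
\textbf{Output:} the labels from a round in which $\min_mG_m$ was largest
\end{algorithm}

\subsection{Survey}

Let $\deg_m(r)$ be the number of arms $m'$, including $m$, with $\|\hat\mu_m-\hat\mu_{m'}\|\le r(N_m^{-1/2}+N_{m'}^{-1/2})$. The \emph{isolation index} of arm $m$ is
\begin{equation}\label{eq:index}
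I_m=\min\{r\ge0:\ N_m(n+\deg_m(r))\ge\eps b\},\qquad\min\emptyset=\infty .
\end{equation}
Pulling the most isolated arm aims to give each visible group about $\eps b$ pulls, whatever its size and scale. This yields a partition that is correct apart from $O(n/\eps^2)$ arms.

\begin{proposition}\label{prop:survey}
There is a set $X$ of at most $69An/\eps^2$ arms such that any two arms outside $X$ that share a cell belong to the same cluster.
\end{proposition}

\subsection{Audit}

The set $X$ may contain whole clusters, so the survey can miss some centers. The audit gives every cell $b$ pulls and removes the arms that disagree most with their cell. Line~\ref{line:pairs} is the greedy matching that is classically used to approximate a vertex cover.

For a nonempty set $S$ of arms, let $e(S)=|S|-\max_k|S\cap C(k)|$ be the number of its arms outside its best-represented cluster. If the observations in $S$ look alike, then $e(S)$ can be large only if the noise is large.

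\begin{lemma}\label{lem:variance}
Let $w>0$ and $\tau\ge0$, and let the points $(y_m)_{m\in S}$ satisfy $w\|y_m-y_{m'}\|^2\le\tau^2$ for all $m,m'\in S$. Then
\[
\sqrt{e(S)}\,\Big(\sqrt{w|S|/H}-\tau\Big)\le\Big(w\sum_{m\in S}\|y_m-\mu_m\|^2\Big)^{1/2}.
\]
\end{lemma}

With $w|S|\approx b$ and $\tau$ small, each hidden arm costs an energy of $b/H$, regardless of the geometry. Hiding a whole cluster costs $bn/H$, even if its arms are spread over many cells, and~\eqref{eq:good} rules this out. The lemma is tight when $S$ consists of two equal clusters that account for all of $H$ and every $y_m$ is their midpoint. The proof of Theorem~\ref{thm:global} uses this same configuration, which is why the constants match.

We say that cluster $k$ \emph{owns} a core $S$ if $|S\cap C(k)|>|S|/2$. Let $\bar y_S$ be the average of $y_m$ over $S$.

\begin{proposition}\label{prop:audit}
Every cluster owns a core or has at least $\eps n$ arms in $W$. If cluster $k$ owns $S$, then its arms have been pulled at least $b/4$ times in total, and $\|\bar y_S-\mu(k)\|\le2u$.
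\end{proposition}

\subsection{Reinforce}

An accuracy of order $u$ is sufficient for a cluster with $\Delta(k)\gg u$. By~\eqref{eq:count}, the number of other clusters does not grow with $K$. We can afford to sample them heavily, provided that we can tell where they are.

After Line~\ref{line:W}, form a measure $\omega$ on $\mathbb R^d$ with an atom of mass $1$ at $\bar y_S$ for each core $S$, and an atom of mass $2/(\eps n)$ at the current $\hat\mu_m$ for each $m\in W$. The \emph{crowding radius} of a core is
\begin{equation}\label{eq:radius}
R_S=\min\big\{R\ge0:\ \omega(\{y:\|y-\bar y_S\|\le R\})\ge2\big\}.
\end{equation}
Every cluster places a unit of mass near its center, so the core of a cluster with a close neighbor has a small radius.

\begin{proposition}\label{prop:reinforce}
After a relabeling, $\|z(k)-\mu(k)\|\le\eps\Delta(k)$ for all $k\in[K]$.
\end{proposition}

\subsection{Classify}

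Let $k_1$ and $k_2$ index the nearest and second nearest of $z(1),\dots,z(K)$ to $\hat\mu_m$. The \emph{margin} of arm $m$ is
\begin{equation}\label{eq:margin}
G_m=N_m\big(\|\hat\mu_m-z(k_2)\|^2-\|\hat\mu_m-z(k_1)\|^2\big).
\end{equation}
The last stage runs $M$ sequential tests with a common threshold that rises until the budget is spent. No arm accounts for more than a fraction $1/n$ of $H$. Hence, when $s\ll n$, noise that suffices to mislead $s+1$ tests can delay the whole collection only slightly.

\begin{proposition}\label{prop:classify}
If the last stage has at least $\big(\frac{(1+8\eps)n}{2(s+1)}+\frac3\eps\big)b$ rounds, then $\ell(\cout,c)\le s$.
\end{proposition}

\subsection{Error Probability Analysis}

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1/20]$ and $T>4M$. \textsc{SARC} makes $T$ pulls and uses a number of arithmetic operations polynomial in $(T,M,d)$. For every $\nu\in\cI_n$,
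\[
{\Pr}_\nu\big(\ell(\cout,c)>s\big)\le\big(T\eps^{-d/2}\big)^M\exp\Bigg(-\frac{(1-6\eps)(T-4M)}{\big[(1+8\eps)\big(\frac1{s+1}+\frac{2K}n\big)+\frac{2L}n\big]H(\nu)}\Bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bound depends on the instance only through $H$. Letting $T\to\infty$ gives
\[
\rho\le\frac{1+8\eps+L/\kappa}{1-6\eps}\cdot\frac{2\kappa}n .
\]
The choice $\eps=\kappa^{-1/7}/20$ makes both $\eps$ and $L/\kappa$ of order $\kappa^{-1/7}$. Together with Theorem~\ref{thm:global}, this proves Theorem~\ref{thm:main}.

\section{Observations on a Finite Alphabet}\label{sec:finite}

Now let each pull return a symbol in $[d]$, which we identify with a standard basis vector. The centers are probability vectors whose entries are at least a known $p>0$. Bernoulli arms are the case $d=2$. Define
\[
\tilde h_m=\Big(\min_{k\ne c_m}\KL(\mu_m,\mu(k))\Big)^{-1},\qquad\tilde H=\sum_{m=1}^M\tilde h_m .
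\]
Lemma~\ref{lem:move}, Theorem~\ref{thm:local} and the bound $D_s^*\ge\tilde H/(s+1)$ hold with the same proofs, once $h_m$ is replaced by $\tilde h_m$, ``nearest'' is measured by $\KL(\mu_m,\cdot)$, and $\KL_\lambda(\nu,\nu')=\sum_m\lambda_m\KL(\mu_m,\mu'_m)$.

We make three changes to \textsc{SARC}. We take $b=6(s+1)T/(pn)$. We project each $z(k)$ onto the set of probability vectors with entries at least $p$. In the last stage, we replace $\|\hat\mu_m-z(k)\|^2$ by $2\,\KL(\hat\mu_m,z(k))$.

\begin{theorem}\label{thm:finite}
Let $0<\eps\le p/32$ and suppose that $\phi:=6(2K+L)(s+1)/(pn)<1$. For every $\nu\in\cI_n$, the modified algorithm has
\[
\Gamma_s(\nu)\ge\frac{(1-\phi)(1-16\eps/p)^2}{\big(1+\frac4p\sqrt{(s+1)/n}\big)^2}\cdot\frac{s+1}{\tilde H(\nu)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. If $p$ is fixed, $K(s+1)/n\to0$ and $\eps\to0$ slowly, then the first factor tends to $1$. The exponent then matches Theorem~\ref{thm:local} and is at least $(1-o(1))/D_s^*$. Note that the true distribution is the \emph{first} argument of the divergence, as in fixed-confidence bounds. Fixed-budget exponents usually have the arguments in the opposite order \citep{kaufmann2016}.

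\section{Conclusion}

We determined the price of a deadline in clustering with bandit feedback, and attained it in polynomial time. It is the sum of a classification cost $1/(s+1)$, which a fixed-confidence agent also pays, and a cost $2K/n$ of making sure that no cluster has been missed.

The results have limitations. When $K$ and $n/(s+1)$ are both bounded, Theorem~\ref{thm:main} determines the price only up to a constant. Theorem~\ref{thm:upper} is informative only when $T/(\rho H)$ exceeds the order of $M(d\log(1/\eps)+\log T)$, and its numerical constants are far from practical. The algorithm takes the lower bound $n$ as an input. Finally, for non-Gaussian observations we have not determined the price when $K(s+1)/n$ stays away from zero.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:com}
Let $\nu$ be an instance, $\mathcal F$ a finite set of instances, and $\gamma:\mathcal F\to[0,\infty)$. Suppose that for all $\lambda\in\mathcal P_M$ and all $\hat c$ with $\ell(\hat c,c)\le s$, some $\nu'\in\mathcal F$ has $\ell(\hat c,c')>s$ and $\KL_\lambda(\nu,\nu')\le\gamma(\nu')$. Then every algorithm with $\Gamma_s(\nu)>0$ has $\Gamma_s(\nu')\le\gamma(\nu')$ for some $\nu'\in\mathcal F$.
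\end{lemma}

\begin{proof}
Let $\lambda$ be the random vector of final proportions $N_m/T$. For large $T$, the event $\ell(\cout,c)\le s$ has probability at least $1/2$ under $\nu$. Hence there is $\nu'\in\mathcal F$ such that, for infinitely many $T$, the event
\[
F=\{\ell(\cout,c')>s,\ \KL_\lambda(\nu,\nu')\le\gamma(\nu')\}
\]
has $\Pr_\nu(F)\ge1/(2|\mathcal F|)$. Let $Z$ be the log-likelihood ratio of $\nu$ to $\nu'$. Under $\nu$, $Z-T\,\KL_\lambda(\nu,\nu')$ is a sum of $T$ martingale differences with bounded variances. By Chebyshev's inequality, it exceeds $T^{2/3}$ with vanishing probability. So for infinitely many $T$,
\[
{\Pr}_{\nu'}(F)=\mathbb E_\nu[e^{-Z}\mathbf 1_F]\ge\frac1{4|\mathcal F|}\exp\big(-\gamma(\nu')T-T^{2/3}\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fit}
The output of \textsc{Fit} satisfies $\sum_mN_m\|f_m-\mu_m\|^2\le AE$.
\end{lemma}

\begin{proof}
The true means are a feasible solution, with cost at most $E$ by~\eqref{eq:energy}. So $f$ has cost at most $\alpha E$. Apply the triangle inequality for the norm $(\sum_mN_m\|v_m\|^2)^{1/2}$.
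\end{proof}

\section{Proofs of Sections~\ref{sec:setup} and~\ref{sec:lower}}\label{app:lower}

\subsection{Proofs of Lemma~\ref{lem:move} and Theorem~\ref{thm:local}}

Let $U$ consist of the $s+1$ arms of $G$ with the smallest ratios $\lambda_m/h_m$. The numbers $(s+1)h_m/H_G$, $m\in G$, sum to $s+1$. They lie in $[0,1]$ because every cluster has at least $s+1$ arms. Therefore
\[
\sum_{m\in U}\frac{\lambda_m}{h_m}\le\sum_{m\in G}\frac{(s+1)h_m}{H_G}\cdot\frac{\lambda_m}{h_m}=\frac{(s+1)\lambda(G)}{H_G}.
\]
Relabel $\hat c$ so that $\dH(\hat c,c)\le s$. Form $\nu'$ by moving each $m\in U$ with $\hat c_m=c_m$ to a nearest other center. No cluster becomes empty. Each moved arm contributes $\lambda_m/h_m$ to $\KL_\lambda(\nu,\nu')$, which gives the stated bound.

The labelings $\hat c$ and $c'$ differ on all of $U$, so $\dH(\hat c,c')>s$. A permutation $\sigma$ other than the identity changes the labels of at least two clusters, so
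\[
\dH(\sigma(\hat c),c')\ge\dH(\sigma(c),c)-s-(s+1)\ge2(2s+2)-2s-1>s .
\]
This proves Lemma~\ref{lem:move}.

For Theorem~\ref{thm:local}, take $\nu'=\nu$ if $\Gamma_s(\nu)=0$. Otherwise apply Lemma~\ref{lem:move} with $G=[M]$, and Lemma~\ref{lem:com} with $\mathcal F=\cN(\nu)$ and $\gamma\equiv(s+1)/H(\nu)$.\qed

\subsection{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

The lower bound is Lemma~\ref{lem:move} with $G=[M]$. For the upper bound, put $r=s+1$ and take $\hat c=c$ and $\lambda_m=h_m/H$. It suffices to show that every $\nu'$ with $\ell(c,c')\ge r$ satisfies
\[
Q:=\sum_m\frac{\|\mu_m-\mu'_m\|^2}{\Delta_m^2}\ge\frac{r(n-r)}n ,
\]
since $\KL_\lambda(\nu,\nu')=Q/H$. Let $v(k)$ be a center of $\nu'$ nearest to $\mu(k)$, and let $a_k=\|v(k)-\mu(k)\|/\Delta(k)$. Each arm of $C(k)$ contributes at least $a_k^2$ to $Q$.

If $v(j)=v(k)$ for some $j\ne k$, then $a_j+a_k\ge1$ by the triangle inequality. Hence $Q\ge n/2\ge r(n-r)/n$.

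Otherwise $v$ is a bijection onto the centers of $\nu'$. There are then $r$ arms $m$ with $\mu'_m=v(j)$ for some $j\ne c_m$. Let $a=\max_ka_k$. Each of these arms has $\|\mu_m-v(j)\|\ge(1-a_j)\|\mu_m-\mu(j)\|$, so it contributes at least $(1-a)_+^2$. A cluster attaining $a$ has at least $n-r$ further arms. Thus $Q\ge r(1-a)_+^2+(n-r)a^2\ge r(n-r)/n$.\qed

\subsection{Proof of Theorem~\ref{thm:global}}

All centers lie on the first coordinate axis. Let $\zeta>0$ be small. Below, $O(\cdot)$ refers to $\zeta\to0$ and is uniform in $\lambda$. In the instance $\nu$, each cluster $k\ge3$ has $2n$ arms and center $k$. The remaining arms form a set $G$ with $|G|\ge4n$. They are divided into clusters $1$ and $2$, each with at least $2n$ arms, centered at $-\zeta^2$ and $\zeta^2$. Since $s<n$, we have $\nu\in\cI_{2n}\subseteq\cI_{2s+2}$. The set $\mathcal F$ consists of two kinds of instances.

\emph{Moves.} These are the instances obtained by moving at most $s+1$ arms between clusters $1$ and $2$. They lie in $\cI_n$ and have $H(\nu')=H_G+O(1)$, where $H_G=|G|/(2\zeta^4)$. By Lemma~\ref{lem:move}, for every $\lambda$ and every $\hat c$ with $\ell(\hat c,c)\le s$, one of them satisfies $\ell(\hat c,c')>s$ and
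\begin{equation}\label{eq:alt1}
H(\nu')\,\KL_\lambda(\nu,\nu')\le(s+1)\lambda(G)+O(\zeta^4).
\end{equation}

\emph{Splits.} For $k\ge3$, the instance $\nu^k\in\cI_n$ has $G$ as one cluster centered at $0$, and splits $C(k)$ into two clusters of $n$ arms centered at $k\pm\zeta$. The other clusters are unchanged. Every matching of labels misclassifies all of $C(1)$ or all of $C(2)$, so $\ell(c,c^k)\ge2n>2s$. Hence $\ell(\hat c,c^k)>s$ whenever $\ell(\hat c,c)\le s$. Moreover, $H(\nu^k)=n/\zeta^2+O(1)$ and $\KL_\lambda(\nu,\nu^k)\le\lambda(C(k))\zeta^2/2+\zeta^4/2$. Therefore
\begin{equation}\label{eq:alt2}
H(\nu^k)\,\KL_\lambda(\nu,\nu^k)\le\frac n2\lambda(C(k))+O(\zeta^2).
\end{equation}

Let $\rho_0=\frac1{s+1}+\frac{2(K-2)}n$. Since $\lambda(G)+\sum_{k\ge3}\lambda(C(k))=1$, either $\lambda(G)\le1/((s+1)\rho_0)$ or $\lambda(C(k))\le2/(n\rho_0)$ for some $k\ge3$. By~\eqref{eq:alt1} and~\eqref{eq:alt2}, Lemma~\ref{lem:com} applies with $\gamma(\nu')=(1/\rho_0+O(\zeta^2))/H(\nu')$. So every algorithm has $H\,\Gamma_s\le1/\rho_0+O(\zeta^2)$ at $\nu$ or at some member of $\mathcal F$. Let $\zeta\to0$.\qed

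\section{Proofs of Section~\ref{sec:algo}}\label{app:algo}

\subsection{Proof of Proposition~\ref{prop:survey}}

Put $r^2=\eps b/(16H)$ and $r_m=r/\sqrt{N_m}$. Call arm $m$ \emph{quiet} if $E_m\le r^2$ and \emph{noisy} otherwise. By~\eqref{eq:good}, the number $q$ of noisy arms is at most $16n/\eps$. A quiet arm always has $\|\hat\mu_m-\mu_m\|\le r_m$.

\paragraph{Step 1 (At some time all indices are at most $r$).}
Suppose not. Then every arm chosen by the index rule has $N_m(n+\deg_m(r))<\eps b$ when it is chosen. If the rule chooses arm $m$ a total of $j\ge1$ times, then $N_m=j$ at the last of these times. A quiet arm whose cluster has $g$ quiet arms has $\deg_m(r)\ge g$, so it is chosen fewer than $\eps b/g$ times. A noisy arm is chosen fewer than $\eps b/n$ times. The total is less than $\eps Kb+q\eps b/n\le\eps Kb+16b$, a contradiction.

\paragraph{Step 2 (Quiet arms are well sampled).}
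We claim that at such a time, and hence from then on, every quiet arm satisfies
\begin{equation}\label{eq:sampled}
N_m\Delta_m^2\ge\frac{\eps^2b}{17H}.
\end{equation}
Call a quiet arm \emph{unresolved} if $\Delta_m\le4r_m$. The other quiet arms have $N_m\Delta_m^2>16r^2=\eps b/H$, which gives~\eqref{eq:sampled}. If unresolved arms exist, let $m$ be one with the largest $r_m$, that is, with the fewest pulls.

Let $m'$ be a quiet arm counted in $\deg_m(r)$. We show that $\Delta_{m'}\le4r_m$. This is clear if $c_{m'}=c_m$. Otherwise $\Delta_{m'}\le\|\mu_m-\mu_{m'}\|\le2(r_m+r_{m'})$. If $r_{m'}>r_m$, then $m'$ would be unresolved, contrary to the choice of $m$. So $r_{m'}\le r_m$ and $\Delta_{m'}\le4r_m$.

By~\eqref{eq:count}, $\deg_m(r)\le8Hr_m^2+q$. Since $I_m\le r$,
\[
\eps b\le N_m(n+q)+8Hr^2\le\frac{17n}\eps N_m+\frac{\eps b}2 .
\]
Thus arm $m$, and therefore every unresolved arm, has at least $\eps^2b/(34n)$ pulls. All squared gaps are at least $2n/H$, so~\eqref{eq:sampled} follows.

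\paragraph{Step 3 (The cells).}
By Lemma~\ref{lem:fit}, \eqref{eq:good} and~\eqref{eq:sampled}, at most $68An/\eps^2$ quiet arms have $\|f_m-\mu_m\|\ge\Delta_m/2$. Let $X$ consist of these arms and the noisy arms, so that $|X|\le69An/\eps^2$. If $m,m'\notin X$ and $f_m=f_{m'}$, then $\|\mu_m-\mu_{m'}\|<(\Delta_m+\Delta_{m'})/2$. This forces $c_m=c_{m'}$.\qed

\subsection{Proof of Lemma~\ref{lem:variance}}

Write $e=e(S)$. Let $\Pi$ be the set of ordered pairs of arms in $S$ that lie in different clusters, and consider the seminorm $\|v\|_\Pi=(\sum_{(m,m')\in\Pi}\|v_m-v_{m'}\|^2)^{1/2}$.

Each $m\in S$ is the first entry of at least $e$ pairs in $\Pi$, and each such pair has $\|\mu_m-\mu_{m'}\|\ge\Delta_m$. By the Cauchy--Schwarz inequality,
\[
\|\mu\|_\Pi^2\ge e\sum_{m\in S}\Delta_m^2\ge\frac{e|S|^2}{\sum_{m\in S}\Delta_m^{-2}}\ge\frac{2e|S|^2}H .
\]
Each pair in $\Pi$ contains one of the $e$ arms outside a fixed best-represented cluster. So $|\Pi|\le2e|S|$ and $\|y\|_\Pi^2\le2e|S|\tau^2/w$. Finally, summing over all ordered pairs gives $\|y-\mu\|_\Pi^2\le2|S|\sum_{m\in S}\|y_m-\mu_m\|^2$. Substitute these three bounds into $\|\mu\|_\Pi\le\|y\|_\Pi+\|y-\mu\|_\Pi$ and multiply by $\sqrt{w/(2|S|)}$.\qed

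\subsection{Proof of Proposition~\ref{prop:audit}}

After the audit pulls we have $N_m\ge w_m$, so $w_m\|y_m-\mu_m\|^2\le E_m$. Put $\tau=\eps\sqrt{b/H}$.

\paragraph{Step 1 (Cores have small diameter).}
Flag the arms of $X$ and the arms with $E_m>\tau^2/4$. At most $4n/\eps^2\le An/\eps^2$ arms are of the second kind, so at most $J=\lfloor70An/\eps^2\rfloor$ arms are flagged. Two unflagged arms in one cell have the same mean, and hence satisfy $w_m\|y_m-y_{m'}\|^2\le\tau^2$.

Suppose that two arms of a core violate this inequality. Then Line~\ref{line:pairs} removed $J$ pairs, and all of them violate it too. This gives $J+1$ disjoint pairs that each contain a flagged arm, which is impossible.

\paragraph{Step 2 (No cluster is hidden).}
A core $S$ with common weight $w$ has $w|S|\ge(1-\eps)b$. By Step 1 and Lemma~\ref{lem:variance}, $e(S)(1-2\eps)^2b/H\le\sum_{m\in S}E_m$. Summing over the cores and using~\eqref{eq:good},
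\begin{equation}\label{eq:minority}
\sum_Se(S)\le\frac{1-5\eps}{1-4\eps}\,n\le(1-\eps)n .
\end{equation}
If cluster $k$ does not own $S$, then $|S\cap C(k)|\le e(S)$. Indeed, either another cluster is best represented in $S$, or $e(S)=|S|-|S\cap C(k)|\ge|S|/2$. So a cluster that owns no core has at most $(1-\eps)n$ arms in the cores, and at least $\eps n$ arms in $W$.

\paragraph{Step 3 (Owned cores are accurate).}
Let $k$ own $S$ and put $S'=S\cap C(k)$. The arms of $S'$ have at least $w|S'|\ge(1-\eps)b/2\ge b/4$ pulls in total. By Jensen's inequality, the average $\bar y_{S'}$ over $S'$ satisfies $\|\bar y_{S'}-\mu(k)\|^2\le E/(w|S'|)\le2u^2$. By Step 1 and~\eqref{eq:minority},
\[
\|\bar y_S-\bar y_{S'}\|^2\le\Big(\frac{e(S)}{|S|}\Big)^2\frac{\tau^2}w\le\frac{e(S)\,\tau^2}{w|S|}\le\frac{n\tau^2}b=\eps^2u^2 .
\]
Hence $\|\bar y_S-\mu(k)\|\le(\sqrt2+\eps)u\le2u$.\qed

\subsection{Proof of Proposition~\ref{prop:reinforce}}

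A cell contributes to $W$ at most $1/\eps$ times the number of arms that it lost in Line~\ref{line:pairs}. So, whatever the observations,
\begin{equation}\label{eq:W}
|W|\le140An/\eps^3 .
\end{equation}
The total mass of $\omega$ is therefore at most $K+V$, where $V=280A/\eps^4$.

\paragraph{Step 1 (Reserve a unit of mass for each cluster).}
If cluster $k$ owns a core, reserve for it the atom of one such core. By Proposition~\ref{prop:audit}, this atom is within $2u$ of $\mu(k)$.

Otherwise $k$ has at least $\eps n$ arms in $W$. After Line~\ref{line:W}, an arm of $W$ with $\|\hat\mu_m-\mu_m\|>2u$ has $E_m>4u^2B/(\eps n)$. Since $E\le Bu^2$, there are at most $\eps n/2$ such arms. So the arms of $C(k)\cap W$ carry a mass of at least $1$ within $2u$ of $\mu(k)$. Reserve one unit of it.

No mass is reserved twice, so the unreserved mass is at most $V$.

\paragraph{Step 2 (Few cores are crowded).}
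Put $\theta=2\sqrt A/\eps$ and call a core \emph{crowded} if $R_S\le(\theta+4)u$. There are three types of crowded cores.
\begin{enumerate}[label=(\alph*)]
\item The atom of the core is unreserved. There are at most $V$ such cores.
\item The atom is reserved for a cluster with $\Delta(k)\le(2\theta+12)u$. By~\eqref{eq:count}, there are at most $2(\theta+6)^2\le8\theta^2\le A/\eps^4$ such cores.
\item The atom is reserved for a cluster with $\Delta(k)>(2\theta+12)u$. The closed ball of radius $(\theta+6)u$ around $\mu(k)$ then has mass at least $2$ and contains no mass reserved for another cluster. So it contains at least one unit of unreserved mass. These balls are disjoint, so there are at most $V$ such cores.
\end{enumerate}
In total there are at most $561A/\eps^4$ crowded cores. Hence all of them are selected.

\paragraph{Step 3 (Every cluster is well sampled).}
Let $N(k)$ be the total number of pulls of $C(k)$ at the second call of \textsc{Fit}. We claim that $N(k)\Delta(k)^2\ge Bu^2$. Recall that $\Delta(k)^2\ge2u^2$.

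If $k$ owns no core, then $N(k)\ge B$ by Line~\ref{line:W}. If $k$ owns a core and $\Delta(k)>\theta u$, then $N(k)\Delta(k)^2\ge b\theta^2u^2/4=Bu^2$. If $k$ owns a core and $\Delta(k)\le\theta u$, let $S$ be the core reserved for $k$. The unit reserved for the cluster nearest to $k$ lies within $(\theta+4)u$ of $\bar y_S$. So $S$ is crowded and selected, and $N(k)\ge B/2$. This proves the claim.

By Lemma~\ref{lem:fit},
\[
N(k)\min_{m\in C(k)}\|f_m-\mu(k)\|^2\le Abu^2=\eps^2Bu^2\le\eps^2N(k)\Delta(k)^2 .
\]
Thus $f$ takes a value in each of the $K$ disjoint balls with center $\mu(k)$ and radius $\eps\Delta(k)$. It takes at most $K$ values, so there is exactly one in each ball.\qed

\subsection{Proof of Proposition~\ref{prop:classify}}

Label the $z(k)$ as in Proposition~\ref{prop:reinforce}, and put $a=1-3\eps$. Consider an arm $m\in C(j)$ at any time, and a label $k\ne j$. Let $D=\|z(k)-z(j)\|$, so that $D\ge(1-2\eps)\|\mu(k)-\mu(j)\|\ge(1-2\eps)\Delta_m$. Put $x=D\sqrt{N_m}$. Since $\|\hat\mu_m-z(j)\|\le\eps\Delta_m+\sqrt{E_m/N_m}$,
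\begin{align}
Y_{m,k}&:=N_m\big(\|\hat\mu_m-z(k)\|^2-\|\hat\mu_m-z(j)\|^2\big)\notag\\
&\phantom{:}=N_m\big(D^2-2\langle\hat\mu_m-z(j),\,z(k)-z(j)\rangle\big)\ \ge\ ax^2-2x\sqrt{E_m}\ \ge\ -E_m/a .\label{eq:Y}
\end{align}
Let $\Lambda\ge0$ be the largest value of $\min_mG_m$ over the rounds. Suppose that the output mislabels at least $s+1$ arms. In the round that produced the output, an arm $m$ with a wrong label $k$ has $Y_{m,k}\le-\Lambda$, so $E_m\ge a\Lambda$ by~\eqref{eq:Y}. Hence $a\Lambda\le E/(s+1)$.

Let $t_m$ be the number of pulls of arm $m$ in the last stage, and suppose that $t_m\ge1$. Just before the last of these pulls, $G_m\le\Lambda$, and $N_m\ge t_m$ because the arm was pulled in the survey. At that time some $k\ne j$ has $Y_{m,k}\le\Lambda$: take the current label if it is wrong, and the second nearest center otherwise. Solving the quadratic inequality in~\eqref{eq:Y} gives $x\le(\sqrt{a\Lambda}+2\sqrt{E_m})/a$. Therefore, for all $m$,
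\[
\sqrt{t_m}\le\frac{\sqrt{E/(s+1)}+2\sqrt{E_m}}{(1-5\eps)\Delta_m}.
\]
We have $\sum_m\Delta_m^{-2}=H/2$ and $\Delta_m^{-2}\le H/(2n)$. Minkowski's inequality and~\eqref{eq:good} now give
\[
\sum_mt_m\le\frac{EH}{2(1-5\eps)^2}\Big(\frac1{\sqrt{s+1}}+\frac2{\sqrt n}\Big)^2
\le\frac{bn}2\cdot\frac{1+\eps}{1-5\eps}\Big(\frac1{s+1}+\frac4{\eps n}\Big).
\]
For $\eps\le1/20$ we have $(1+\eps)/(1-5\eps)\le1+8\eps\le1.4$. So the number of rounds is less than $\big(\frac{(1+8\eps)n}{2(s+1)}+\frac3\eps\big)b$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Whatever the observations, the survey uses at most $M+1+(\eps K+16)b$ pulls and the audit uses at most $Kb+M$. By~\eqref{eq:W}, the third stage uses at most $701AB/\eps^4+M$ pulls. Since $16+3/\eps\le A^2/\eps^6$, the first three stages together use at most
\begin{equation}\label{eq:cost}
4M+\big((1+\eps)K+L-3/\eps\big)b
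\end{equation}
pulls. By~\eqref{eq:param}, this leaves the number of rounds required by Proposition~\ref{prop:classify}. So the algorithm succeeds whenever~\eqref{eq:good} holds.

The $E_m$ are independent, and each is a maximum of $T$ chi-squared variables with $d$ degrees of freedom. Hence $\mathbb E[e^{(1-\eps)E_m/2}]\le T\eps^{-d/2}$. By Markov's inequality, \eqref{eq:good} fails with probability at most $(T\eps^{-d/2})^M\exp(-(1-6\eps)bn/(2H))$. Substituting $b$ gives the stated bound.

Apart from two calls of \textsc{Fit}, the algorithm only computes and sorts pairwise distances, which takes polynomial time.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Redefine $E_m=\max_{t\le T}2t\,\KL(\hat\mu_{m,t},\mu_m)$. There are at most $(t+1)^d$ empirical distributions of $t$ samples, and each one, $y$, has probability at most $e^{-t\KL(y,\mu_m)}$ \citep[Section~11.1]{cover2006}. So $\mathbb E[e^{E_m/2}]\le(T+1)^{d+1}$, and
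\begin{equation}\label{eq:types}
\Pr(E\ge v)\le(T+1)^{(d+1)M}e^{-v/2}.
\end{equation}
We use $\|P-Q\|^2/2\le\KL(P,Q)\le\|P-Q\|^2/p$, valid when $Q$ has entries at least $p$. The first inequality gives~\eqref{eq:energy} and the second gives $H\le2\tilde H/p$.

Assume for now that $E\le2(s+1)T/\tilde H$. Then~\eqref{eq:good} holds with the new $b$. The proofs of Propositions~\ref{prop:survey}, \ref{prop:audit} and~\ref{prop:reinforce} use the observations only through~\eqref{eq:energy} and~\eqref{eq:good}. So $\|z(k)-\mu(k)\|\le\eps\Delta(k)$, and the projection onto a convex set containing $\mu(k)$ preserves this. By~\eqref{eq:cost}, the last stage has at least $T'=(1-\phi)T-4M$ rounds, and $T'>0$ for large $T$.

\paragraph{Step 1 (A replacement for~\eqref{eq:Y}).}
Fix $m\in C(j)$ and $k\ne j$. Write $P=\mu(j)$, $Q=\mu(k)$, $\hat P=z(j)$, $\hat Q=z(k)$ and $D=\|P-Q\|$. Both estimates have error at most $\eps D$, and $D^2\le2\KL(P,Q)$. Let $g_i=\log(\hat P_i/\hat Q_i)$, so that $\|g\|\le2D/p$. The analogue of $Y_{m,k}$ is $Y=2N_m\langle\hat\mu_m,g\rangle$. Put $a=1-16\eps/p\ge1/2$ and $x=\sqrt{2N_m\KL(P,Q)}$. We claim that
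\begin{equation}\label{eq:Y2}
Y\ge ax^2-\frac4p\,x\sqrt{E_m}\qquad\text{and}\qquad Y\ge-E_m/a .
\end{equation}

For the first bound, $\log t\ge1-1/t$ gives
\[
\sum_iP_i\log\frac{Q_i}{\hat Q_i}\ge\sum_i\frac{(P_i-Q_i)(Q_i-\hat Q_i)}{Q_i}\ge-\frac{\eps D^2}p .
\]
Therefore
\[
\langle P,g\rangle=\KL(P,Q)-\KL(P,\hat P)+\sum_iP_i\log\frac{Q_i}{\hat Q_i}\ge\KL(P,Q)-\frac{2\eps D^2}p\ge a\,\KL(P,Q).
\]
Also $2N_m|\langle\hat\mu_m-P,g\rangle|\le4D\sqrt{N_mE_m}/p\le4x\sqrt{E_m}/p$. The first bound follows.

For the second bound, let $\psi(t)=\sum_i\hat P_i^{1-t}\hat Q_i^t-1$. This function is convex, $\psi(1)=0$, and $\psi(1/2)\le-\|\hat P-\hat Q\|^2/8\le-D^2/16$. So $\psi(a)\le2(1-a)\psi(1/2)\le-2\eps D^2/p$. Since $|t^a-1|\le|t-1|$ for $t>0$,
\[
\sum_iP_ie^{-ag_i}-1=\psi(a)+\sum_i(P_i-\hat P_i)\big((\hat Q_i/\hat P_i)^a-1\big)\le\psi(a)+\frac{2\eps D^2}p\le0 .
\]
By Jensen's inequality, $\KL(\hat\mu_m,P)\ge-a\langle\hat\mu_m,g\rangle-\log\sum_iP_ie^{-ag_i}\ge-a\langle\hat\mu_m,g\rangle$. This proves the second bound.

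\paragraph{Step 2 (Counting the rounds).}
Suppose that at least $s+1$ arms are mislabeled. We repeat the proof of Proposition~\ref{prop:classify} with~\eqref{eq:Y2} in place of~\eqref{eq:Y}. The second bound gives $a\Lambda\le E/(s+1)$. Since $x^2\ge2N_m/\tilde h_m$, the first gives
\[
\sqrt{t_m}\le\frac1a\sqrt{\frac{\tilde h_m}2}\Big(\sqrt{\frac E{s+1}}+\frac4p\sqrt{E_m}\Big).
\]
Using $\sum_mt_m\ge T'$, $\tilde h_m\le\tilde H/n$ and Minkowski's inequality, we obtain
\[
E\ge\frac{2(s+1)T'}{\tilde H}\cdot\frac{a^2}{\big(1+\frac4p\sqrt{(s+1)/n}\big)^2}.
\]
This inequality also holds when $E>2(s+1)T/\tilde H$. So it holds whenever the algorithm fails, and~\eqref{eq:types} completes the proof.\qed

\begin{thebibliography}{99}

\bibitem[Balagopalan et~al.(2026)]{balagopalan2026}
K.~Balagopalan, Y.~Li, Y.~Zhao, T.~Nguyen, A.~Daitche, H.~Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. In \emph{ICML}, 2026. arXiv:2602.03972.

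\bibitem[Carpentier and Locatelli(2016)]{carpentier2016}
A.~Carpentier and A.~Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In \emph{COLT}, 2016.

\bibitem[Chandran et~al.(2026)]{chandran2026}
G.~D. Chandran, K.~S. Reddy, and S.~Bhashyam. Efficient clustering in stochastic bandits. arXiv:2601.09162, 2026.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Degenne(2023)]{degenne2023}
R.~Degenne. On the existence of a complexity in fixed budget bandit identification. In \emph{COLT}, 2023.

\bibitem[Degenne and Koolen(2019)]{degenne2019}
R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. In \emph{NeurIPS}, 2019.

\bibitem[Goldberger(2026)]{goldberger2026}
M.~Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

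\bibitem[Jain and Vazirani(2001)]{jain2001}
K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal of the ACM}, 48(2), 2001.

\bibitem[Kanungo et~al.(2004)]{kanungo2004}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Computational Geometry}, 28, 2004.

\bibitem[Kaufmann et~al.(2016)]{kaufmann2016}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Komiyama et~al.(2022)]{komiyama2022}
J.~Komiyama, T.~Tsuchiya, and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. In \emph{NeurIPS}, 2022.

\bibitem[Lei and Rinaldo(2015)]{lei2015}
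J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43(1), 2015.

\bibitem[Locatelli et~al.(2016)]{locatelli2016}
A.~Locatelli, M.~Gutzeit, and A.~Carpentier. An optimal algorithm for the thresholding bandit problem. In \emph{ICML}, 2016.

\bibitem[Ouhamma et~al.(2021)]{ouhamma2021}
R.~Ouhamma, R.~Degenne, P.~Gaillard, and V.~Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In \emph{NeurIPS}, 2021.

\bibitem[Qin(2022)]{qin2022}
C.~Qin. Open problem: Optimal best arm identification with fixed-budget. In \emph{COLT}, 2022.

\bibitem[Thuot et~al.(2025)]{thuot2025}
V.~Thuot, A.~Carpentier, C.~Giraud, and N.~Verzelen. Clustering with bandit feedback: Breaking down the computation/information gap. In \emph{ALT}, 2025. arXiv:2406.11485.

\bibitem[Thuot et~al.(2026)]{thuot2026}
V.~Thuot, S.~Vogt, D.~Ghoshdastidar, and N.~Verzelen. Nonparametric kernel clustering with bandit feedback. arXiv:2601.07535, 2026.

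\bibitem[Yang et~al.(2024)]{yang2024}
J.~Yang, Z.~Zhong, and V.~Y.~F. Tan. Optimal clustering with bandit feedback. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2202.04294.

\bibitem[Yavas et~al.(2025)]{yavas2025}
R.~C. Yavas, Y.~Huang, V.~Y.~F. Tan, and J.~Scarlett. A general framework for clustering and distribution matching with bandit feedback. \emph{IEEE Transactions on Information Theory}, 2025.

\end{thebibliography}
\end{document}
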